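# Optimal Byzantine Attacks on Tree Networks: Nested Water-Filling and a Worst-Case Blinding Fraction of (log log K)/(2 log K)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary detection in a regular tree of depth $K$ with randomly placed, non-overlapping Byzantine nodes. Kailkhura, Brahma, Dulek, Han and Varshney showed that, when a fraction $t<1/2$ of the paths is compromised, always flipping minimizes a sum of per-bit divergences among bitwise attacks. We use the true error exponent of a fusion center (FC) that knows the attack, and we let each Byzantine, acting alone and without knowing the hypothesis, apply any channel to the data it relays. An optimal attack is shown to lie in an explicit nested water-filling family. For sensors whose operating points are bounded away from 0 and 1, the least fraction that can blind the FC, in the worst case over sensors and over the allocation of Byzantines to levels, is $\frac{\log\log K}{2\log K}+O(1/\log K)$. This holds uniformly in the degrees of the tree, and weak sensors attain it. When $t$ is below this threshold by at least a suitable multiple of $1/\log K$, the optimal attack and allocation leave weak symmetric sensors a fraction $\Theta(K^{-2t})$ of their exponent. Finally, we give a fusion rule that is exactly minimax against randomly placed omniscient Byzantines.

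## I. Introduction

In a tree network, local decisions reach the FC through relays. A compromised relay, called a Byzantine, can falsify its own decision and every decision it forwards. Bits that share a relay are therefore corrupted together, and the FC can exploit this dependence. On the other hand, a Byzantine relay sees many decisions, so it may be better informed than any one sensor. This paper accounts for both effects.

### A. Related Work

The closest work is that of Kailkhura et al. [1], which extends [2]. There, a fraction $\alpha_k$ of level $k$ is Byzantine, and each Byzantine flips bits separately. Theorem 1 of [1] states that, if $\sum_{j\le k}\alpha_j<1/2$, always flipping minimizes the Kullback–Leibler divergence (KLD) of a bit from level $k$. Performance is measured by the sum of these marginal divergences, which cannot vanish unless half of the paths are compromised.

In parallel networks, Marano, Matta and Tong [3] found that water-filling is the optimal attack when the Byzantines know the hypothesis. Their solution has the form of Huber's least favorable pair [4], whose likelihood ratio is clipped. Our single-node construction adapts this idea. Rawat et al. [5] let the Byzantines infer the hypothesis from their own observations, and [6], [7] study the blinding fraction of parallel networks. Abrardo et al. [8] observed that always flipping can be suboptimal when the FC processes several reports of a node jointly.

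Ho et al. [9] treat robust multi-hop detection with uncertain observation laws but faithful relays. Mallick and Chebolu [10] recently found the exact exponent on general graphs. They assume unforgeable signatures, a bounded number of faults and many samples per node, whereas our relays can forge what they forward.

A contamination of size $\epsilon$ can remove a fraction of order $\epsilon\log(1/\epsilon)$ of Gaussian Fisher information, as is implicit in Huber's work on location estimation [11]. Our main theorem shows that Byzantines who do not know the hypothesis can compound such losses across levels, and that no independent attack does essentially better.

### B. Main Contributions

All results assume the random placement of Section II. The first three concern Byzantines that act independently and do not know the hypothesis.

- We show that always flipping can miss the minimum of the true exponent by an unbounded factor (Proposition 1).
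- On any finite tree, we reduce the optimal attack to the choice of one likelihood ratio test (LRT) per node (Theorem 1). Always flipping remains optimal at binary leaves captured with probability below $1/2$.
- Our main result (Theorem 2) concerns deep regular trees with operating points bounded away from 0 and 1. It bounds the exponent from below under every attack and gives a matching attack for weak symmetric sensors. The worst-case blinding fraction is $(\frac12+o(1))\log\log K/\log K$, instead of $1/2$.
- We give a recursively clipped fusion rule that is minimax against omniscient Byzantines at every network size (Theorem 3).

Section II sets up the model. Section III describes the optimal attack, and Section IV evaluates it in deep trees. Section V takes the designer's side, and Section VI concludes.

## II. System Model

The FC is the root of a regular tree with levels $1,\dots,K$. Every node at level $k-1$ has $a_k\ge2$ children. The subtree of a level-$k$ node has $n_k$ nodes, including that node. The subtree of a level-1 node is called a *branch*. Logarithms are natural.

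### A. Operation of the Nodes

Node $v$ makes a decision $X_v\in\{0,1\}$ with law $P_i^v$ under $H_i$, $i\in\{0,1\}$. Decisions are independent given the hypothesis. At level $k$, the false alarm and detection probabilities satisfy $0<P_{fa}^k<P_d^k<1$. An honest node sends its parent its own decision and everything it has received. The FC knows which node each bit is attributed to.

### B. Byzantine Attack Model

Each node $v$ at level $k$ is marked with probability $\epsilon_v=\epsilon_k<1$, independently of everything else. The Byzantines are the marked nodes with no marked ancestor. A level-$k$ node is thus Byzantine with probability $\alpha_k=\epsilon_k\prod_{j<k}(1-\epsilon_j)$.

This realizes two assumptions made in the analysis of [1]: each path holds at most one Byzantine, and the branches are independent. The numbers of Byzantines, which are fixed in [1], become expected values. We call $(\epsilon_k)$ the *configuration*. Its *coverage*, the probability that a path from a leaf is compromised, is $t=\sum_k\alpha_k$. It satisfies

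$$t\le\sum_k\epsilon_k\le \frac{t}{1-t}.\tag{1}$$

A Byzantine $v$ sees the true decisions of its subtree, whose product law we denote by $C_i^v$. In an *independent attack*, it passes this vector through an arbitrary channel $W_v$, using private randomness, and sends the output, which is a vector of the same format. The attacks of [1] are those in which $W_v$ acts separately on each bit.

Condition on $v$ having no Byzantine ancestor. Let $R_i^v$ be the law of its message, and let $S_i^v$ be that law when $v$ is honest. Then

$$S_i^v=P_i^v\otimes\bigotimes_{v'\text{ child of }v}R_i^{v'},\qquad R_i^v=(1-\epsilon_v)S_i^v+\epsilon_vQ_i^v,\qquad Q_i^v=C_i^vW_v.\tag{2}$$

### C. Hypothesis Testing at the Fusion Center

Until Section V, the FC knows the configuration and the channels, but not the placement. Suppose all branches are attacked alike and their number grows. By Stein's lemma, the optimal missed detection exponent per branch is then $D(R_0^v\|R_1^v)$, with $v$ at level 1. Let $D^*$ be its minimum over independent attacks, which exists by compactness. The FC can be *blinded* if $D^*=0$.

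The criterion of [1] replaces this divergence by the sum of its marginal divergences. The two can behave very differently, because $R_i^v$ need not be a product law.

**Proposition 1.** Let $K=2$, $0<\alpha_1<1/2$ and $\alpha_2=0$. Let all sensors have the same operating point, with $P_d+P_{fa}\ne1$. As $a_2\to\infty$, always flipping leaves an exponent $\Omega(a_2)$, whereas $D^*\le\log(1/\alpha_1)$.

*Proof.* Under always flipping, $R_1$ is a mixture of i.i.d. Bernoulli laws with means $P_d$ and $1-P_d$, both different from $P_{fa}$. Let $F$ be the event that the fraction of ones lies in a small fixed neighborhood of $P_{fa}$. Then $R_0(F)\ge1-\alpha_1-o(1)$ and $R_1(F)=e^{-\Omega(a_2)}$. The first claim follows from $D(R_0\|R_1)\ge R_0(F)\log(1/R_1(F))-\log2$.

If the Byzantine instead sends a fresh sample from $C_0$, then $R_0=C_0$ and $R_1\ge\alpha_1R_0$. ∎

To compare attacks under all criteria at once, consider pairs $P=(P_0,P_1)$ of laws on finite sets. Write $P\succeq P'$ if one channel maps $P_i$ to $P_i'$ for both $i$. Every test for $P'$ can then be matched by a test for $P$, and $P'$ has no larger KLD. This order is preserved by products. Put

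$$g_P(\gamma)=\sum_z\big(P_1(z)-\gamma P_0(z)\big)_+ .$$

Blackwell's theorem [12] states that $P\succeq P'$ if and only if $g_P\ge g_{P'}$ on $[0,\infty)$. Note that $g_P(\gamma)\ge(1-\gamma)_+$, and that $g_P(1)$ is the total variation distance $\mathrm{TV}(P)$.

One attack *dominates* another if the pair it produces at the FC is $\preceq$ the pair produced by the other.

## III. Optimal Byzantine Attack

In this section and in Section V, the tree may be any finite tree, $\epsilon_v$ may depend on the node, and $P_i^v$ may be any positive laws on finite alphabets. We omit the index $v$ when the node is fixed.

Suppose a Byzantine makes a binary guess of the hypothesis, with $u_i=\Pr(\text{guess}=0\mid H_i)$ and $u_0\ge u_1$. On guess $j$ it sends a sample from a law $G_j$, so that $Q_i=u_iG_0+(1-u_i)G_1$. Define

$$h(\gamma)=(1-\epsilon)g_S(\gamma)+\epsilon(u_1-\gamma u_0).\tag{3}$$

We write $\operatorname{clip}(y;a,b)$ for the point of $[a,b]$ nearest to $y$. For $u=(1,0)$, the following construction is that of [3], [4].

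**Lemma 1.** Let $S$ be positive and $0<\epsilon<1$. There are laws $G_0,G_1$ and numbers $0<\gamma_-\le1\le\gamma_+$ such that

$$\frac{R_1}{R_0}=\operatorname{clip}\Big(\frac{S_1}{S_0};\gamma_-,\gamma_+\Big),\qquad g_R(\gamma)\le\max\{(1-\gamma)_+,h(\gamma)\}.\tag{4}$$

Almost surely, the Byzantine's message has $R_1/R_0=\gamma_+$ on guess 0 and $R_1/R_0=\gamma_-$ on guess 1. If $h(1)\le0$, then $R_0=R_1$.

*Proof.* First let $h(1)>0$. We have $h(\gamma)\le0$ for large $\gamma$ and $h(\gamma)\le1-\gamma$ for small $\gamma>0$. So there are $\gamma_+>1>\gamma_->0$ with $h(\gamma_+)=0$ and $h(\gamma_-)=1-\gamma_-$. These equations read

$$(1-\epsilon)\sum_z(S_1-\gamma_+S_0)_+=\epsilon(\gamma_+u_0-u_1),$$

$$(1-\epsilon)\sum_z(\gamma_-S_0-S_1)_+=\epsilon\big(1-u_1-\gamma_-(1-u_0)\big).$$

Take $G_0\propto(S_1-\gamma_+S_0)_+$ and $G_1\propto(\gamma_-S_0-S_1)_+$. If a normalizing sum is zero, the corresponding guess never occurs.

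Substitution gives $R_1=\gamma_+R_0$ where $S_1/S_0>\gamma_+$, and $R_1=\gamma_-R_0$ where $S_1/S_0<\gamma_-$. Elsewhere $R_i=(1-\epsilon)S_i$. Hence $g_R=h$ on $[\gamma_-,\gamma_+)$, and $g_R(\gamma)=(1-\gamma)_+$ outside this interval.

Now let $h(1)\le0$, and set $\gamma_\pm=1$. If $S_0=S_1$, send a fixed vector. Otherwise put

$$p=\frac{(1-\epsilon)\mathrm{TV}(S)}{\epsilon(u_0-u_1)}\le1.$$

With probability $p$, sample from $(S_1-S_0)_+/\mathrm{TV}(S)$ on guess 0 and from $(S_0-S_1)_+/\mathrm{TV}(S)$ on guess 1. With probability $1-p$, send a fixed vector. Then $\epsilon(Q_1-Q_0)=-(1-\epsilon)(S_1-S_0)$, so $R_0=R_1$. ∎

A *nested water-filling attack* fixes a guess for every node and applies Lemma 1 to $S^v$, from the leaves upward. Each node thus shapes its forgeries against the law that the attacks below it produce. Nodes with $\epsilon_v=0$ are skipped. The next lemma allows an induction over the tree.

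**Lemma 2.** Let $S\succeq S'$ be positive pairs, let $C\succeq Q$, and let $R=(1-\epsilon)S+\epsilon Q$ with $0<\epsilon<1$. There is a randomized LRT for $C$ such that Lemma 1, applied to $S'$ with this guess, yields a pair $R'\preceq R$.

*Proof.* See Appendix A. ∎

Call a randomized LRT *balanced* if its two error probabilities are equal.

**Theorem 1.**

(a) Every independent attack is dominated by a nested water-filling attack in which each guess is a randomized LRT on the decisions of the subtree.

(b) In (a), every binary leaf with $\epsilon_v<1/2$ may be taken to flip always.

(c) Suppose all $\epsilon_v<1/2$. Nested water-filling with balanced LRTs and marking probabilities $2\epsilon_v$ dominates every independent attack with marking probabilities $\epsilon_v$.

*Proof.* Primes denote the new attack. In each part we show $R'\preceq R$ at every node, by induction from the leaves. By (2), the induction hypothesis gives $S'\preceq S$.

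(a) The induction step is Lemma 2.

(b) Any attack at a binary leaf gives an overall binary channel with crossover probabilities $\beta,\beta'\le\epsilon$. The affine map taking $\beta$ to $\epsilon$ and $1-\beta'$ to $1-\epsilon$ has slope in $[0,1]$, so it maps $[0,1]$ into itself. It therefore defines a channel that degrades the given one to the binary symmetric channel with crossover $\epsilon$. This last channel is produced by always flipping.

(c) Let $\tau=\mathrm{TV}(C)$. The maximum likelihood guess has $u_0-u_1=\tau$. Mixing it equally with a suitable data-independent guess gives $u_0+u_1=1$ and $u_0-u_1=\tau/2$. By the Neyman–Pearson lemma, the balanced LRT therefore has $u_0-u_1\ge\tau/2$ and $u_0\ge1/2$.

Write $\bar g_P(\gamma)=g_P(\gamma)-(1-\gamma)_+\ge0$. For $\gamma\le1$ this equals $\sum_z(\gamma P_0-P_1)_+$. Since $\mathrm{TV}(Q)\le\tau$, every attack satisfies

$$\bar g_R(\gamma)\ge(1-\epsilon)\bar g_S(\gamma)-\epsilon\big[\min(1,\gamma)\tau+|1-\gamma|\big].$$

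For the balanced attack with probability $2\epsilon$, the function (3) satisfies

$$h(\gamma)-(1-\gamma)_+=(1-2\epsilon)\bar g_{S'}(\gamma)-2\epsilon\big[\min(1,\gamma)(u_0-u_1)+|1-\gamma|u_0\big].$$

This is at most $\bar g_R(\gamma)$. So (4) gives $g_{R'}\le g_R$. ∎

The argument for (b), with $\epsilon$ replaced by $\sum_{j\le k}\alpha_j$, recovers Theorem 1 of [1].

Part (a) replaces the $2^{n_k}\times2^{n_k}$ channel at a relay by one number, the size of its LRT. We do not give the best sizes in closed form. Part (c) removes these parameters at the cost of a factor of two in the marking probabilities.

**Lemma 3.** Fix the attacks below $v$. Some channel $W_v$ gives $R_0=R_1$ if and only if

$$(1-\epsilon)\,\mathrm{TV}(S)\le\epsilon\,\mathrm{TV}(C).\tag{5}$$

*Proof.* If $R_0=R_1$, then $(1-\epsilon)\mathrm{TV}(S)=\epsilon\,\mathrm{TV}(Q)\le\epsilon\,\mathrm{TV}(C)$. Conversely, (5) says that $h(1)\le0$ for the maximum likelihood guess, and Lemma 1 applies. The case $\epsilon=0$ is trivial. ∎

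In a parallel network $S=C$, and (5) is the familiar condition $\epsilon\ge1/2$. In a tree, the lower levels can reduce $\mathrm{TV}(S)$, while non-overlap leaves $\mathrm{TV}(C)$ unchanged. For unrestricted sensors, two levels already remove the threshold entirely.

**Proposition 2.** Let $K=2$, and fix $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2<1/2$. Give all sensors $P_{fa}=a_2^{-3/4}$ and $P_d=2a_2^{-3/4}$. For large $a_2$, the FC can be blinded.

*Proof.* Counting ones shows that $\mathrm{TV}(C)\to1$ at level 1. Let the Byzantine leaves always flip. Bounding the KLD by the $\chi^2$ divergence, each leaf message has KLD at most $a_2^{-3/2}/(\epsilon_2(1-\epsilon_2))$. The KLD of the relay's own decision also tends to zero. Hence $D(S_0\|S_1)\to0$, so $\mathrm{TV}(S)\to0$ by Pinsker's inequality, and (5) holds. ∎

## IV. Performance of the Optimal Attack in Deep Trees

In view of Proposition 2, we now fix $\kappa\in(0,1/2)$ and require

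$$\kappa\le P_{fa}^k<P_d^k\le1-\kappa\quad\text{for all }k.\tag{6}$$

Put $\Delta_k=P_d^k-P_{fa}^k$, $s_K=\Delta_K$ and $s_k^2=\Delta_k^2+a_{k+1}s_{k+1}^2$. Under (6), the attack-free exponent of a branch is of order $s_1^2$.

The sensors are *$\theta$-symmetric* if $P_d^k=(1+\theta)/2$ and $P_{fa}^k=(1-\theta)/2$ for all $k$. In that case $s_1^2=n_1\theta^2$, and the attack-free exponent is $(2+o(1))s_1^2$ as $\theta\to0$.

**Theorem 2.** There are constants $A_0$ and $K_0$, depending only on $\kappa$, such that the following hold for every regular tree of depth $K\ge K_0$. Write $\ell=\log K$.

(a) For all sensors satisfying (6) and every configuration with coverage $t\le(\frac12\log\ell-A_0)/\ell$,
$$D^*\ge\tfrac1{36}K^{-2t}\min(s_1^2,1).$$

(b) For every $t_0\in[0,(\log\ell)/\ell]$, there is a configuration with coverage at most $t_0$ such that, for $\theta$-symmetric sensors with $\theta$ small enough,
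$$D^*\le15K^{-2t_0}s_1^2.$$

(c) There is a configuration with coverage at most $(\frac12\log\ell+3)/\ell$ such that $D^*=0$ for $\theta$-symmetric sensors with $\theta$ small enough.

Consequently, the infimum of the coverages at which the FC can be blinded, over configurations and over sensors satisfying (6), is

$$\frac{\log\log K}{2\log K}+O_\kappa\Big(\frac1{\log K}\Big).$$

In (b) and (c), how small $\theta$ must be depends on the tree. Some weakness of the sensors is necessary for (c), since (5) forces $(1-\alpha_1)\Delta_1\le\alpha_1$.

For comparison, the formula of [1] leaves weak symmetric sensors at least a fraction $(1-2t)^2$ of their exponent as $\theta\to0$. At the coverage in (c) that fraction tends to one with $K$, yet the FC can be blinded.

Below, $K$ is large, and every estimate in $K$ is uniform in the degrees.

### A. The Attack: Proof of Parts (b) and (c)

Write decisions as signs $\pm1$, each equal to $+1$ with probability $(1+\vartheta)/2$. The two hypotheses are $\vartheta=\mp\theta$.

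If the channels do not depend on $\vartheta$, then each of $C^v$, $S^v$ and $R^v$ is a polynomial in $\vartheta$ and is positive at $0$. The *score* of such a law is the derivative of its logarithm at $\vartheta=0$. Expectations of scores are taken at $\vartheta=0$. Scores have mean zero and add over independent components. By Taylor expansion, a law with score $\xi$ gives a pair with

$$\mathrm{TV}=\theta\,\mathbb E|\xi|+O(\theta^2),\qquad D=2\theta^2\,\mathbb E\xi^2+O(\theta^3).\tag{7}$$

For a subtree with $n$ nodes, the score $\chi$ of $C$ is a sum of $n$ fair signs. Since $\mathbb E\chi^4\le3n^2$, Hölder's inequality gives

$$\sqrt{n/3}\le m:=\mathbb E|\chi|\le\sqrt n.\tag{8}$$

**Lemma 4.** Let $0<\epsilon<1$, and let the score $\xi$ of $S$ be symmetric with variance $\sigma^2$. Suppose $x>0$ satisfies

$$(1-\epsilon)\,\mathbb E(|\xi|-x\sigma)_+>\epsilon(x\sigma+m).\tag{9}$$

Then some channel not depending on $\vartheta$ gives $R$ a symmetric score $\xi'$, with variance $\sigma'^2$, such that

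$$|\xi'|\le\sigma'/\sqrt\epsilon,\qquad \sigma'\le\sigma(1-\epsilon x^2/2)-\epsilon xm.$$

*Proof.* By (9) and continuity, some $c>x\sigma$ satisfies

$$(1-\epsilon)\,\mathbb E(|\xi|-c)_+=\epsilon(c+m).\tag{10}$$

The Byzantine takes a majority vote, breaking ties fairly. The vote is positive with probability $\frac12+\frac m2\vartheta+O(\vartheta^2)$.

Let $S^\circ$ denote $S$ at $\vartheta=0$. On a negative vote, the Byzantine samples from $G_0\propto(\xi-c)_+S^\circ$. On a positive vote, it samples from $G_1\propto(-\xi-c)_+S^\circ$.

On $\{\xi>c\}$, the value and the derivative of $R$ at $0$ are

$$(1-\epsilon)S^\circ+\tfrac\epsilon2G_0\qquad\text{and}\qquad(1-\epsilon)\xi S^\circ-\tfrac{\epsilon m}2G_0.$$

By (10) and symmetry, $\frac\epsilon2(c+m)G_0=(1-\epsilon)(\xi-c)S^\circ$ on this set. So the score there is $c$. Likewise it is $-c$ on $\{\xi<-c\}$, and it is $\xi$ elsewhere.

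Thus $\xi'$ is symmetric, $|\xi'|\le c$, and

$$\sigma'^2=(1-\epsilon)\,\mathbb E\min(\xi^2,c^2)+\epsilon c^2\ge\epsilon c^2.$$

Since $\xi^2-\min(\xi^2,c^2)\ge2c(|\xi|-c)_+$, equation (10) gives $\sigma'^2\le\sigma^2-\epsilon c^2-2\epsilon cm$. Now use $\sqrt{\sigma^2-z}\le\sigma-z/(2\sigma)$ and $c>x\sigma$. ∎

If $t_0<1/\ell$, part (b) holds with no Byzantines, because $2e^2<15$. So let $1/\ell\le t_0\le(\log\ell)/\ell$, and set

$$d=\lceil10\log_2K\rceil,\qquad M=\Big\lfloor\frac{K-2}{d}\Big\rfloor,\qquad\epsilon=\frac{t_0}M,\qquad x=\sqrt{2\ell-10\log\ell}.$$

Then $1/(K\ell)\le\epsilon=O((\log\ell)/K)$.

We apply Lemma 4, with marking probability $\epsilon$, at the levels $k_j=K-jd$ for $j=1,2,\dots$ in turn. Let $r_j^2n_{k_j}$ be the variance of the score of $R$ at level $k_j$, so that $r_0=1$. We stop as soon as $r_j<1/\ell$ or $j=M$. All other levels have marking probability zero. By (1), the coverage is at most $t_0$.

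*Variance before step $j$.* Put $n=n_{k_j}$ and $n'=n_{k_{j-1}}$. The score $\xi$ of $S$ at level $k_j$ is a sum of independent symmetric terms. These are $B\ge2^d\ge K^{10}$ scores from level $k_{j-1}$, and $B'<B$ fair signs from the remaining nodes. Thus

$$n=Bn'+B',\qquad\sigma^2=Bn'r_{j-1}^2+B'.$$

Inductively $r_{j-1}\le1$, and hence

$$r_{j-1}\le\sigma/\sqrt n\le\min(1,\;r_{j-1}+K^{-5}).\tag{11}$$

For the last bound, $n'\ge K^{10}$ when $j\ge2$, and $\sigma^2=n$ when $j=1$.

*Verification of (9).* We use the following normal approximation [13, Ch. 3]. If $Y_i$ are independent and centered with total variance 1, $f$ is 1-Lipschitz, and $Z$ is standard normal, then

$$\Big|\mathbb Ef\Big(\sum_iY_i\Big)-\mathbb Ef(Z)\Big|\le3\sum_i\mathbb E|Y_i|^3.$$

By Lemma 4, (11) and $r_{j-1}\ge1/\ell$, each summand of $\xi/\sigma$ is bounded in absolute value by $\max\{(B\epsilon)^{-1/2},\ell/\sqrt n\}\le K^{-4}$. The approximation error is therefore at most $3K^{-4}$. Since $\mathbb E(|Z|-x)_+\sim\sqrt{2/\pi}\,x^{-2}e^{-x^2/2}$, we obtain

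$$\mathbb E(|\xi|/\sigma-x)_+\ge\ell^4/(3K).$$

On the other hand, $\epsilon(x+m/\sigma)\le\epsilon(x+\ell)=O(\ell\log\ell/K)$. So (9) holds.

*The recursion.* Put $y=2/(\sqrt3\,x)$. Lemma 4, (8) and (11) give

$$r_j+y\le(1-\epsilon x^2/2)(r_{j-1}+y)+K^{-5}.$$

If all $M$ steps are performed, then

$$r_M+y\le(1+y)e^{-t_0x^2/2}+K^{-4}\le2K^{-t_0},$$

because $t_0\log\ell\to0$ and $K^{-t_0}\ge1/\ell$. Whichever way the process stops, the computation behind (11) shows that the score of $S$ at level 1 has standard deviation $\sigma_1$ with

$$\sigma_1/\sqrt{n_1}\le\max\{1/\ell,\;2K^{-t_0}-y\}+K^{-5}.\tag{12}$$

The right side is at most $2K^{-t_0}+K^{-5}$. Since $\epsilon_1=0$, part (b) follows from (7).

For (c), take $t_0=(\frac12\log\ell+1)/\ell$. Then

$$2K^{-t_0}=\frac2{e\sqrt\ell}<\frac2{\sqrt{6\ell}}\le y,$$

so (12) gives $\sigma_1\le(1/\ell+K^{-5})\sqrt{n_1}$. Now set $\epsilon_1=2/\ell$. By (8), at level 1 we have $\mathbb E|\xi|\le\sigma_1<\epsilon_1\mathbb E|\chi|$. By (7), condition (5) holds for all small $\theta$, and Lemma 3 gives $R_0=R_1$ exactly. The coverage is at most $t_0+2/\ell$. ∎

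### B. The Converse: Proof of Part (a)

Fix any independent attack. We construct, level by level, a statistic that separates the hypotheses and has nearly Gaussian tails.

An *$(r,c,b)$-statistic* for a pair is a function $T$ with $\mathbb E_1T-\mathbb E_0T=r$ and

$$\log\mathbb E_ie^{\lambda(T-\mathbb E_iT)}\le\lambda^2/2+b|\lambda|^3\qquad(|\lambda|\le c,\ i=0,1).$$

Multiplying $T$ by a number in $[0,1]$ preserves this bound, so $r$ can always be lowered toward $0$. Put $\bar s_k=\min(s_k,1)$.

**Lemma 5.** There are constants $A\ge1$ and $c_0$, depending only on $\kappa$, with the following property. Let $v$ be at level $k$, let $c\ge c_0$, and suppose $\epsilon_k\le\eta:=e^{-c^2/2}$. If $S^v$ has a $(\rho\bar s_k,c,c^{-3})$-statistic with $0<\rho\le1$, then $R^v$ has a $(\rho'\bar s_k,\frac34c,\frac54c^{-3})$-statistic whenever

$$0\le\rho'\le(\rho-A\epsilon_kc-A\eta)\,e^{-\epsilon_k(c+2)^2/2}.$$

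*Proof.* See Appendix B. ∎

Lemma 5 weakens the tail bound. Summing over at least two children will restore it, provided $c$ varies slowly with the level. We therefore smooth the configuration:

$$\eta_k=\frac1{K\ell}+\sum_j2^{-|j-k|}\epsilon_j,\qquad c_k=\sqrt{2\log(1/\eta_k)}.$$

Then $\eta_k\ge\epsilon_k$ and $\eta_{k+1}/\eta_k\in[\frac12,2]$. By (1), $\sum_k\eta_k=O((\log\ell)/\ell)$. For large $K$ it follows that

$$\sum_k\eta_k\le\ell^{-1/2},\qquad c_0\le c_k\le\sqrt{2\ell+2\log\ell}\le2\sqrt\ell,\qquad c_k\le1.04\,c_{k+1}.\tag{13}$$

Put $\omega=\frac12(\sqrt{2\ell+2\log\ell}+2)^2$, so that $\ell\le\omega=\ell+O(\sqrt\ell)$. Define

$$\rho_{K+1}=1,\qquad\rho_k=(\rho_{k+1}-2A\sqrt\ell\,\epsilon_k-A\eta_k)\,e^{-\omega\epsilon_k}.$$

*The $\rho_k$ stay positive.* Let $\Sigma_k=\sum_{j\ge k}\epsilon_j$. Unrolling the recursion gives

$$\rho_ke^{\omega\Sigma_k}=1-A\sum_{j\ge k}(2\sqrt\ell\,\epsilon_j+\eta_j)e^{\omega\Sigma_{j+1}}\ge1-\frac{3Ae^{\omega\Sigma_1}}{\sqrt\ell}.$$

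Here we used $\sum_j\epsilon_je^{\omega\Sigma_{j+1}}\le\int_0^{\Sigma_1}e^{\omega z}dz\le e^{\omega\Sigma_1}/\ell$.

By (1), $\omega\Sigma_1\le t\ell+o(1)$. Therefore $e^{\omega\Sigma_1}\le\frac32K^t\le\frac32e^{-A_0}\sqrt\ell$. With $A_0=\log(9A)$, we get $\rho_ke^{\omega\Sigma_k}\ge\frac12$. So every $\rho_k$ lies in $(0,1]$, and

$$\rho_1\ge K^{-t}/3.\tag{14}$$

*Induction over the levels.* We claim that, for every $v$ at level $k$,

- $S^v$ has a $(\rho_{k+1}\bar s_k,\,c_k,\,c_k^{-3})$-statistic;
- $R^v$ has a $(\rho_k\bar s_k,\,\frac34c_k,\,\frac54c_k^{-3})$-statistic.

The second claim follows from the first by Lemma 5 and (13). At a leaf, the first holds with $T=X_v\in\{0,1\}$, by Hoeffding's lemma.

At a level $k<K$, let $a=a_{k+1}$ and let $T_1,\dots,T_a$ be the statistics of the children's messages. Set

$$T=w_0X_v+w_1\sum_{j=1}^aT_j,\qquad(w_0,w_1)=\frac{(\Delta_k,\bar s_{k+1})}{\sqrt{\Delta_k^2+a\bar s_{k+1}^2}}.$$

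Its difference of means is at least $\rho_{k+1}(\Delta_k^2+a\bar s_{k+1}^2)^{1/2}\ge\rho_{k+1}\bar s_k$.

We have $w_0^2+aw_1^2=1$, and $w_1\le1/\sqrt2$ because $a\ge2$. For $|\lambda|\le c_k$, (13) gives $w_1|\lambda|\le\frac34c_{k+1}$. By independence, the centered log moment generating function of $T$ is then at most

$$\frac{\lambda^2}2+\frac5{4\sqrt2}\,c_{k+1}^{-3}|\lambda|^3\le\frac{\lambda^2}2+c_k^{-3}|\lambda|^3.$$

This proves the claim.

*The exponent.* Let $T$ be the statistic for $R^v$ at level 1, and put $r=\rho_1\bar s_1\le1$. Apply the variational inequality $D(R_0\|R_1)\ge\mathbb E_0f-\log\mathbb E_1e^f$ to $f=-\frac r2(T-\mathbb E_1T)$. It gives

$$D(R_0\|R_1)\ge\frac{r^2}2-\frac{r^2}4=\frac{r^2}4.$$

Part (a) now follows from (14). ∎

### C. An Illustrative Example

A numerical calculation shows the effect at small depth. Take $K=3$, weak symmetric sensors, $\epsilon_3=0$ and $\epsilon_2=0.085$.

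As $a_3\to\infty$, the normalized score at level 2 becomes Gaussian. Equation (10) gives $c\approx\sqrt{n_2}$, and then $\sigma'\approx0.746\sqrt{n_2}$. Letting $a_2\to\infty$ next, the ratio $\mathbb E|\xi|/\mathbb E|\chi|$ at level 1 approaches the same value $0.746$.

Thus $\epsilon_1=0.43$ satisfies (5) for small $\theta$. The coverage is $1-0.57\times0.915\approx0.478$, which is below one half.

## V. System Design Against Unknown Attacks

We now let the attack be unknown to the FC. We also allow *omniscient* Byzantines, who collude and know the hypothesis, the placement and every decision. The placement is still random, with marking probabilities known to the FC.

Let the *reference attack* be nested water-filling with error-free guesses, $u=(1,0)$. Denote its clipping levels by $\gamma_\pm^v$. For a received vector $z$, define recursively

$$\Lambda_v=\operatorname{clip}\Big(\log\frac{P_1^v(z_v)}{P_0^v(z_v)}+\sum_{v'\text{ child of }v}\Lambda_{v'};\ \log\gamma_-^v,\ \log\gamma_+^v\Big),\tag{15}$$

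with no clipping if $\epsilon_v=0$. Let $\Lambda$ be the sum of $\Lambda_v$ over level 1. For $K=1$, this is Huber's statistic [4].

**Theorem 3.** On any finite tree, consider a test that decides $H_1$ with a probability that is nondecreasing in $\Lambda$. Among all omniscient attacks, the reference attack maximizes both of its error probabilities.

Hence randomized threshold tests on $\Lambda$ are exactly minimax under the Neyman–Pearson and Bayes criteria. For identical branches, the minimax missed detection exponent per branch is $D(R_0^v\|R_1^v)$, evaluated at level 1 under the reference attack.

*Proof.* Fix the hypothesis, the placement and the true decisions. By (15), $\Lambda$ depends on the attack only through the values $\Lambda_v$ at the Byzantine nodes, and it is nondecreasing in each of them. Each such value lies in $[\log\gamma_-^v,\log\gamma_+^v]$.

By Lemma 1, the reference attack attains all the upper endpoints under $H_0$ and all the lower endpoints under $H_1$. This proves the first claim.

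By (2), (4) and induction, $\Lambda$ is the log-likelihood ratio at the FC under the reference attack. Threshold tests on $\Lambda$ are therefore optimal against that attack, and so form a saddle point with it. Stein's lemma gives the exponent. ∎

## VI. Conclusion

We studied independent Byzantine attacks on trees under random non-overlapping placement, using the joint law of the received data. An optimal attack consists of one LRT per node followed by nested water-filling. For sensors bounded away from 0 and 1, the worst-case blinding fraction of a regular tree is $\frac{\log\log K}{2\log K}+O(1/\log K)$. Against omniscient Byzantines, clipping the log-likelihood ratio at every node is exactly minimax.

Three questions remain open: the best LRT sizes in Theorem 1, the blinding fraction for sensors of a prescribed quality, and the case in which the attacker chooses the placement.

## Appendix A: Proof of Lemma 2

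Let $U$ be the compact convex set of vectors $(u_0,u_1)$ attained by randomized guesses based on $C$. Put $L=S_1/S_0$ and

$$F(\gamma)=Q_1(L>\gamma)-\gamma Q_0(L>\gamma).$$

Summing $R_1-\gamma R_0$ over $\{L>\gamma\}$ gives

$$g_R(\gamma)\ge(1-\epsilon)g_S(\gamma)+\epsilon F(\gamma).\tag{16}$$

We show that a single $u\in U$ satisfies $u_1-\gamma u_0\le F(\gamma)$ for all $\gamma\ge0$.

Let $\nu$ be a probability law on a finite set $\Gamma\subset[0,\infty)$, with mean $\bar\gamma$. For each $z$, the quantity $Q_1(z)-\gamma Q_0(z)$ is nonincreasing in $\gamma$. Its $\nu$-weighted partial sums therefore first rise and then fall, so each is at least the smaller of the empty sum and the full sum. Hence

$$\sum_\gamma\nu(\gamma)F(\gamma)=\sum_z\sum_{\gamma<L(z)}\nu(\gamma)\big(Q_1(z)-\gamma Q_0(z)\big)\ge\sum_z\min\{0,\;Q_1(z)-\bar\gamma Q_0(z)\}.$$

The right side equals $u_1-\bar\gamma u_0$ for $u_i=Q_i(\{Q_1<\bar\gamma Q_0\})$. This $u$ lies in $U$ because $C\succeq Q$.

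By the minimax theorem for bilinear functions on compact convex sets, some $u\in U$ satisfies $u_1-\gamma u_0\le F(\gamma)$ for all $\gamma\in\Gamma$. Compactness of $U$ extends this from finite sets to all $\gamma\ge0$.

Replace this guess by the randomized LRT with the same $u_0$. By the Neyman–Pearson lemma, this does not increase $u_1$, and it ensures $u_1\le u_0$. Now (16) and $g_S\ge g_{S'}$ show that $g_R$ is at least the function (3) formed from $S'$ and $u$. By (4), $g_R\ge g_{R'}$. Blackwell's theorem gives $R\succeq R'$. ∎

## Appendix B: Proof of Lemma 5

Write $\epsilon=\epsilon_k$ and $\bar s=\bar s_k$. The constants $A_1,A_2$ below depend only on $\kappa$.

*Step 1: a bound on differences of means.* For a pair $P$, put $\mu=(P_0+P_1)/2$ and $\zeta_P=(P_1-P_0)/\mu$ on the support of $\mu$. We claim that, if $C\succeq P$, then for $1\le q<\infty$ and $1/p+1/q=1$,

$$|\mathbb E_{P_1}f-\mathbb E_{P_0}f|\le A_1\sqrt q\,\bar s\,\|f\|_{L^p(\mu)}.\tag{17}$$

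By Hölder's inequality, it suffices to show $\|\zeta_P\|_{L^q(\mu)}\le A_1\sqrt q\,\bar s$. Since $\zeta_P$ is a conditional expectation of $\zeta_C$, we may take $P=C$.

Let $J=\log(C_1/C_0)$. Then $|\zeta_C|=2|\tanh(J/2)|\le\min(2,|J|)$, which settles the case $s_k\ge1$.

Under either hypothesis, $J$ is a sum of independent terms. By (6), the term of a level-$j$ node has absolute value at most $\Delta_j/\kappa$. Bounding the KLD by $\chi^2$, its mean has absolute value at most $2\Delta_j^2/\kappa$. For $s_k<1$, Hoeffding's inequality thus gives $\|J\|_q\le A_1\sqrt q\,s_k$. This proves (17).

Both $S$ and $Q$ are images of $C$ under a channel, so (17) applies to them.

*Step 2: clipping.* Shift the given statistic $T$ so that $\mathbb E_{S_0}T=0$ and $\mathbb E_{S_1}T=\rho\bar s\in[0,1]$. Put

$$Y=\operatorname{clip}(T;-c,c+1),\qquad f=T-Y,\qquad\psi(\lambda)=\lambda^2/2+c^{-3}|\lambda|^3.$$

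Then $|f|\le(|T-\mathbb E_{S_i}T|-c)_+$ for both $i$. Chernoff's bound at $\lambda=\pm c$ gives $S_i(|f|>z)\le2e\eta e^{-cz}$ for $z\ge0$. Hence

$$\mathbb E_{S_i}|f|^p\le4e\eta c^{-p}\qquad(1\le p\le2).\tag{18}$$

Take $q=c^2$ in (17), and note that $\eta^{-1/q}=e^{1/2}$. This yields $|\mathbb E_{S_1}f-\mathbb E_{S_0}f|\le A_2\eta\bar s$.

Taking $q=1$ yields $|\mathbb E_{Q_1}Y-\mathbb E_{Q_0}Y|\le A_1(c+1)\bar s$. Combining these bounds with (2), we obtain, for a suitable $A$,

$$\mathbb E_{R_1}Y-\mathbb E_{R_0}Y\ge(\rho-A\epsilon c-A\eta)\bar s.\tag{19}$$

*Step 3: tails at an honest node.* Fix $i$, and put $V=Y-\mathbb E_{S_i}Y$ and $V'=f-\mathbb E_{S_i}f$. By (18) with $p=1$, the mean $\mathbb E_{S_i}Y$ lies in $[-1,2]$ for large $c$. So $|V|\le b:=c+2$.

Convexity gives $e^{\lambda(V+V')}\ge e^{\lambda V}+\lambda e^{\lambda V}V'$. Both $\lambda e^{\lambda V}$ and $V'$ are nondecreasing functions of $T$, and $V'$ is centered. By Chebyshev's association inequality, their product has nonnegative mean. Therefore

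$$\mathbb E_{S_i}e^{\lambda V}\le e^{\psi(\lambda)}\qquad(|\lambda|\le c).$$

*Step 4: tails of the mixture.* Let $\delta=\mathbb E_{Q_i}V$, so that $|\delta|\le b$ and $\mathbb E_{R_i}V=\epsilon\delta$. Taylor's theorem gives

$$\mathbb E_{Q_i}e^{\lambda V}\le1+\lambda\delta+\lambda^2b^2/2+|\lambda b|^3e^{|\lambda|b}.$$

Factor $e^{\psi}$ out of the mixture and use $\log(1+z)\le z$. For $|\lambda|\le c$,

$$\begin{aligned}\log\mathbb E_{R_i}e^{\lambda(V-\epsilon\delta)}&\le\psi+\epsilon\big(e^{-\psi}\,\mathbb E_{Q_i}e^{\lambda V}-1-\lambda\delta\big)\\&\le\psi+\epsilon\Big[(e^{-\psi}-1)(1+\lambda\delta)+\frac{\lambda^2b^2}2+|\lambda b|^3e^{|\lambda|b-\lambda^2/2}\Big].\end{aligned}$$

The first term in the bracket is at most $\psi|\lambda|b\le b|\lambda|^3$. For $|\lambda|\le\frac34c$, we have $|\lambda|b-\lambda^2/2\le\frac{15}{32}c^2+\frac32c$. Since $\epsilon\le e^{-c^2/2}$ and $\frac{15}{32}<\frac12$,

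$$\epsilon\big(b+b^3e^{15c^2/32+3c/2}\big)\le\tfrac14c^{-3}$$

once $c\ge c_0$. Thus, for $|\lambda|\le\frac34c$,

$$\log\mathbb E_{R_i}e^{\lambda(Y-\mathbb E_{R_i}Y)}\le(1+\epsilon b^2)\frac{\lambda^2}2+\tfrac54c^{-3}|\lambda|^3.$$

Multiply $Y$ by $e^{-\epsilon b^2/2}\le(1+\epsilon b^2)^{-1/2}$. The result has the required tail bound, and by (19) its difference of means is at least $\rho'\bar s$. Shrinking it further, if necessary, completes the proof. ∎
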